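# Intervention as a Tractable Operation on Probabilistic Circuits for Sparse Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing a causal effect from a probabilistic circuit is #P-hard in general, and the known circuit algorithms need determinism properties tailored to the query. We ask what happens when the circuit's distribution is actually generated by a sparse causal diagram. We prove that if the distribution is positive and satisfies a weak form of faithfulness, structured decomposability alone makes every identifiable effect computable in polynomial time. The circuit need not be deterministic, its vtree is arbitrary, and the output respects the same vtree. The proof rests on a rank inequality, which shows that any such circuit already encodes a decomposition of the diagram of logarithmic width. Removing any one of the four assumptions restores #P-hardness. Finally, for unconfounded models of bounded degree with probabilities and edge strengths bounded below, we obtain the width bound without faithfulness or structure, even from a circuit that only loosely approximates the distribution.

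## 1 Introduction

Causal inference takes two inputs: a diagram $G$ expressing assumptions about a system, and the observational distribution $p$ of that system. When the interventional distribution $p_{\boldsymbol X}(\boldsymbol Y)$ is identifiable, the do-calculus expresses it as a formula in $p$. In high dimensions, evaluating this formula is a computational problem whose difficulty depends on how $p$ is represented.

Wang and Kwiatkowska [17] studied the case where $p$ is a probabilistic circuit (PC). They showed that backdoor adjustment is #P-hard even for structured decomposable, deterministic circuits. They also gave polynomial-time algorithms for strongly deterministic circuits whose vtree is aligned with the query. In both results, the diagram serves only to select a formula. Their Corollary 1 states hardness for every diagram admitting a backdoor adjustment, but the reduction does not make the hard circuit obey that diagram's independences.

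The two inputs, however, describe the same system. We therefore ask: *if a sparse causal model has a small circuit for its observational distribution, must its interventions be tractable too?* The circuit represents one distribution and need not contain the causal mechanisms as parts. It might be small because mechanisms cancel, and an intervention could undo the cancellation.

We show that the answer is yes for structured circuits of positive, faithful models (Theorem 2), and that each assumption is needed (Theorem 1). Thus the roles of the circuit properties change once the diagram is taken into account. Determinism becomes unnecessary, while structured decomposability separates polynomial time from #P-hardness. Theorem 3 gives a robust version for approximate circuits.

**Related Work** The conditions of [17] were generalized to marginal determinism in [18], and the algebraic atlas [19] improved the running times for backdoor and frontdoor adjustment. These results allow dense diagrams, but need query-specific determinism. Circuits *compiled* from a diagram support interventions because they retain its parameters [5, 6]; we assume nothing about how our circuit was obtained. Sparsity assumptions like ours are used for learning interventional distributions from samples [2].

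Our width bounds are closest to those of Amarilli et al. [1], who show that every monotone CNF of bounded arity and degree needs decomposable circuits of size exponential in its treewidth. We follow their general strategy, also used by Razgon [11], of finding a large matching across a cut. Their arguments concern supports, which are uninformative for positive distributions, and our rank bound also permits unbounded degree. Known arguments that treewidth is necessary for Bayesian network inference are conditional and use worst-case parameters [9]. Ours are unconditional and hold for every parameterization meeting the assumptions.

## 2 Preliminaries

Let $\boldsymbol V$ be a set of $n\ge2$ variables with values in $\{-1,1\}$. A PC $C$ is a rooted DAG of univariate leaves, weighted sums and binary products, with nonnegative rational parameters. Its size $|C|$ is its number of edges, and $\phi(N)$ denotes the scope of a node $N$. It *represents* $p$ if its function is proportional to $p$. All our circuits are *smooth* (children of a sum have equal scopes) and *decomposable* (children of a product have disjoint scopes), so marginals are tractable.

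A *vtree* is a full binary tree whose leaves are the variables. A circuit is *structured decomposable*, or just *structured*, if every product splits its scope as some node of a fixed vtree does. It is *deterministic* if the children of each sum have disjoint supports. It is *strongly deterministic* if these supports stay disjoint when projected onto the left part of the vtree split. A weighted ordered decision diagram is a strongly deterministic circuit on a right-linear vtree.

A causal diagram $G$ has acyclic directed edges, and bidirected edges for hidden confounders. It is *unconfounded* if it has no bidirected edges. A *district* $D$ is a connected component under bidirected edges, and $D^+$ consists of $D$ and its parents. The *augmented graph* $G^a$ makes each $D^+$ a clique. We always assume that $p$ is generated by a causal model with diagram $G$.

**Definition 1** (Sparsity). *$G$ is $d$-sparse, for $d\geq 1$, if $|D^+|\le d+1$ for every district $D$.*

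**Definition 2** (Edge-Faithfulness). *$p$ is edge-faithful to $G$ if, for every district $D$, any distinct $V\in D$ and $U\in D^+$ are dependent given all the other variables.*

For unconfounded diagrams, these say that in-degrees are at most $d$, and that the endpoints of each edge are dependent given the rest. Out-degrees are unrestricted. Ordinary faithfulness implies edge-faithfulness, since $U$ and $V$ are joined by a path whose inner vertices are all colliders.

In a DAG, the *family* of a vertex consists of it and its parents, and its *table* is its conditional distribution given its parents. For a graph $\Gamma$, we write $\mathrm{mm}_\Gamma(\boldsymbol A)$ for the largest size of a matching of edges crossing between $\boldsymbol A$ and $\boldsymbol V\setminus\boldsymbol A$, and $\mathrm{tw}(\Gamma)$ for its treewidth. Both ignore edge directions. By König's theorem, $\mathrm{mm}_\Gamma(\boldsymbol A)$ is also the least number of vertices covering the crossing edges.

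## 3 Hardness of Intervention

We consider four conditions on the input:

* **(a)** $C$ is structured decomposable;
* **(b)** $p$ is edge-faithful to $G$;
* **(c)** $p$ is strictly positive;
* **(d)** $G$ is $d$-sparse for a constant $d$.

Our first result is that no three of them suffice.

**Theorem 1.** *If any one of (a)–(d) is dropped, computing $p_{\boldsymbol x}(\boldsymbol y)$ is #P-hard under polynomial-time Turing reductions. This holds for unconfounded diagrams and deterministic circuits, which can be strongly deterministic whenever (a) is kept. One can take $d=2$ when dropping (a) or (b), and $d=3$ when dropping (c).*

The first two cases show how observation can hide a hard model. Without (a), we use treatments that cancel an interaction when they are observed to be on, and disconnect the network when they are off. Every observed configuration is then easy, although different configurations need different decompositions. Forcing all treatments on removes the cancellations and leaves the network connected.

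Without (b), we use a Markov chain generated from its two ends towards its middle. Observationally it is a path. Causally it is a ladder, and interventions expose the rungs.

## 4 Intervention as an Operation on Circuits

We now show that the four conditions together suffice. The argument passes from the circuit to the diagram, and then back to a circuit.

**From Circuits to Cuts** Let $\mathrm{rank}_p(\boldsymbol A)$ be the rank of the matrix of values of $p$, with rows indexed by assignments to $\boldsymbol A$ and columns by assignments to the other variables. If $\boldsymbol A$ is a scope in the vtree of $C$, this rank is at most $|C|$. The key result is a lower bound in terms of the diagram.

**Proposition 1** (Rank Inequality). *If $p$ is positive and edge-faithful to a $d$-sparse diagram $G$, then for every $\boldsymbol A\subseteq\boldsymbol V$,*
$$\mathrm{mm}_{G^a}(\boldsymbol A)\le c_d\log_2\mathrm{rank}_p(\boldsymbol A),\qquad c_d=2^d(d+1)(2d+1)^2 .$$

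If degrees were bounded, we could isolate many crossing edges by conditioning on their neighbours. With unbounded out-degree, conditioning on common children can couple all these edges to one another. We handle this by choosing the matching whose heads come as late as possible in the causal order. The unwanted couplings then form a triangular pattern, which cannot reduce the rank.

**From Cuts to Circuits** Small matchings across the cuts of a vtree let us compile any product of local tables on that vtree.

**Proposition 2** (Compilation on a Given Vtree). *Let $f$ be a product of positive rational tables, each on a clique of a graph $\Gamma$. Suppose $\mathrm{mm}_\Gamma(\phi(m))\le\kappa$ for every node $m$ of a vtree. Then $f$ has a deterministic circuit of size $O(n2^{6\kappa})$ respecting that vtree, computable in time polynomial in $2^\kappa$ and the input length.*

In a sparse diagram, every identifiable effect is a marginal of such a product. Combining the propositions gives our main result.

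**Theorem 2** (Tractable Intervention). *Fix $d$ and assume (a)–(d). For every effect $p_{\boldsymbol X}(\boldsymbol Y)$ identifiable in $G$, one can compute in polynomial time a circuit for $p_{\boldsymbol X}(\boldsymbol Y)$ of size $O(n|C|^{6c_d})$ that respects the vtree of $C$. It is deterministic when $\boldsymbol Y=\boldsymbol V\setminus\boldsymbol X$. Moreover,*
$$\mathrm{tw}(G^a)\le 4c_d\log_2|C| .$$

The sets $\boldsymbol X$ and $\boldsymbol Y$ may be arbitrarily large, and may be chosen after the circuit is built. Since the vtree is preserved, intervention can serve as a primitive alongside $\mathtt{MARG}$ and $\mathtt{PROD}$ in the pipelines of [17]. Taking $\boldsymbol X=\emptyset$ and $\boldsymbol Y=\boldsymbol V$ shows that $C$ itself can be made deterministic in polynomial time.

For some diagrams no faithfulness assumption is needed.

**Corollary 1.** *For unconfounded diagrams with triangle-free skeleton, the algorithmic conclusions of Theorem 2 hold without (b).*

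**Unstructured and Approximate Circuits** A learned circuit will rarely be exact. For this setting, we use quantitative assumptions on the model. Call a Bayesian network *$(\Delta,\delta,\lambda)$-regular*, for $\delta,\lambda>0$, if:

* every vertex has at most $\Delta$ neighbours;
* every table entry is at least $\delta$;
* for each edge $U\to V$, flipping $U$ changes $p(V=1\mid\text{parents})$ by at least $\lambda$ for some values of the other parents.

**Theorem 3** (Robust Width Bound). *Let $p$ be a $(\Delta,\delta,\lambda)$-regular network on a DAG $G$. If a smooth, decomposable circuit $C$ represents a distribution within total variation distance $1-\varepsilon$ of $p$, where $\varepsilon>0$, then*
$$\mathrm{tw}(G)\le\frac{20(\Delta+1)^2}{\lambda^2\delta^{2\Delta}}\,\ln\frac{|C|}{\varepsilon^2}.$$
*For fixed $\Delta,\delta,\lambda$, every $p_{\boldsymbol x}(\boldsymbol y)$ is therefore computable exactly from the tables of $p$ in time polynomial in their length and $|C|/\varepsilon$.*

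When $C$ is exact, the tables are obtained from its marginals. Applying Theorem 3 *after* an intervention gives an unconditional counterpart to Theorem 1.

**Corollary 2.** *There are positive, edge-faithful, unconfounded models of in-degree 2 whose observational distributions have polynomial-size deterministic circuits, but for which every circuit within total variation distance $1/2$ of a certain interventional distribution has size $2^{\Omega(n^{1/3})}$.*

We close with two comments on Theorem 2. First, it covers instances that cannot be converted efficiently to the form required for backdoor adjustment in [17–19]. Take $Z_i\to X_i$, give $Y_i$ the parents $X_i,Z_i,Y_{i-1}$ for $i\le k$, and use generic positive tables. This model has a structured circuit of size $O(k)$. In a circuit that is marginally deterministic in $\boldsymbol X\cup\boldsymbol Z$, fixing these variables leaves a product of nodes with scopes inside $\boldsymbol Y$. The $4^k$ distinct conditionals $p(\boldsymbol Y\mid\boldsymbol x,\boldsymbol z)$ do not factorize over disjoint scopes, so each needs its own node.

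Second, the width bound must depend exponentially on $d$. Take a bounded-degree expander with $\Theta(2^d)$ vertices and at most $2^{d-2}$ edges. Let its vertices and $d-2$ selector bits be uniform roots. For each edge, add a child of its endpoints and the selector. The child is a noisy product of the endpoints when that edge is selected, and is uniform otherwise. This model satisfies (b)–(d), and reading the selector first gives a decision diagram of size $2^{O(d)}$. Its treewidth is $\Omega(2^d)$, so $c_d$ is optimal up to a factor polynomial in $d$.

## 5 Conclusion

For positive, edge-faithful, sparse models, a structured circuit that makes observation tractable also makes every identifiable intervention tractable. The same result limits what such circuits can represent: in this regime they improve on treewidth methods by at most a polynomial. Our worst-case exponent is large, although the algorithm's cost depends only on the cuts actually present in the vtree. Two questions remain open. We do not know whether large districts of bounded degree can be allowed. We also do not know whether hardness for unstructured circuits persists under full faithfulness.

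## A Proofs

We use an elementary criterion throughout. For positive $p$, two variables are dependent given the rest exactly when the mixed difference of $\log p$ in those variables is not identically zero. Equivalently, some monomial in the multilinear expansion of $\log p$ contains both and has a nonzero coefficient.

### A.1 Proof of Theorem 1

Write $\psi_r(s)=(1+rs)/2$ for $s=\pm1$. Then
$$\sum_b\psi_r(ab)\psi_{r'}(bc)=\psi_{rr'}(ac),\qquad \psi_r(s)\psi_{-r}(s)=\frac{1-r^2}{4}.\tag{1}$$
Let $F$ be a loopless multigraph with vertices $1,\dots,K$ and edges $\{a_j,b_j\}$ for $j=1,\dots,L$. We reduce from computing
$$I(F)=2^{-K}\sum_{\boldsymbol s}\prod_j\psi_{1/4}(s_{a_j}s_{b_j}).$$
This is #P-hard, as is the partition function of any fixed symmetric matrix with positive rational entries and rank at least two [4].

Given polynomially bounded positive integers $e_i$, take $K$ independent Markov chains $S_{i,1},\dots,S_{i,L}$, called *wires*. Wire $i$ starts uniformly and has transitions $\psi_{\rho^{e_i}}(S_{i,j}S_{i,j+1})$. Define
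$$\Phi(\rho)=\mathbb E\prod_j\psi_{1/4}(S_{a_j,j}S_{b_j,j}).$$
This is a polynomial of degree at most $L\sum_ie_i$, and $\Phi(1)=I(F)$. By interpolation, it suffices to evaluate $\Phi$ at polynomially many rationals $\rho\in(0,1)$. In each construction below, the query sets all treatments to $1$ and asks for the probability that all outcomes equal $1$.

**Dropping (a).** Column $j$ contains $S_{1,j},\dots,S_{K,j}$, a variable $M_j$, a treatment $X_j$ and an outcome $Y_j$. The $S_{i,1}$ are uniform, and the other tables are:

| Variable | Table |
|---|---|
| $S_{i,j+1}$ | $\psi_\rho(S_{i,j}S_{i,j+1})$ if $X_j=1$, otherwise $1/2$ |
| $M_j$ | $\psi_{1/2}(S_{a_j,j}M_j)$ |
| $X_j$ | $\psi_{-1/2}(S_{a_j,j}M_jX_j)$ |
| $Y_j$ | $\psi_{1/2}(M_jS_{b_j,j}Y_j)$ |

The model is positive and has in-degree 2. The logarithm of each three-variable table has a nonzero cubic coefficient. These triples are distinct and cover all edges, so (b) holds. After the intervention, summing out each $M_j$ by (1) shows that the query equals $\Phi(\rho)$ with $e_i=1$.

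For $j\le j'$, let $B_{j,j'}$ be the product of the tables in columns $j,\dots,j'$, with those of the $S_{i,j}$ replaced by $1/2$. Multiply it by the indicator that $X_j=\dots=X_{j'-1}=1$ and, if $j'<L$, that $X_{j'}=-1$. Splitting at the next inactive treatment gives $p=R_1$, where
$$R_j=\sum_{j'=j}^L B_{j,j'}R_{j'+1},\qquad R_{L+1}=1 .$$
These sums are smooth and deterministic, and the products are decomposable.

Within $B_{j,j'}$, the tables of $M_t$ and $X_t$ multiply to $3/16$ for every $t<j'$, by (1). The remaining interaction graph consists of $K$ paths, triangles attached at single vertices, and two triangles in column $j'$ that share $M_{j'}$ and join two different paths. It has treewidth at most 2. Variable elimination therefore compiles $B_{j,j'}$ into a polynomial-size deterministic circuit [5].

**Dropping (b).** For each $j\le L$, take an independent Markov chain with uniform start and transitions $\psi_\rho$ along the path
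$$A^j_1,\dots,A^j_{2K},B^j_{2K},\dots,B^j_1.$$
Generate it in the causal order $A^j_1,B^j_1,A^j_2,B^j_2,\dots$. Then $B^j_1$ has parent $A^j_1$. For $t>1$, the Markov property lets $A^j_t$ have parents $A^j_{t-1},B^j_{t-1}$, and $B^j_t$ have parents $A^j_t,B^j_{t-1}$. The treatments are the chain variables with odd $t$. The outcomes are the following new sinks:

* for each chain variable $U$ with even $t$, a child $N$ with table $\psi_{-\rho}(UN)$;
* for $j<L$ and $i\le K$, a child $E^j_i$ with table $\psi_\rho(B^j_{2i}A^{j+1}_{2i}E^j_i)$;
* for each $j$, a child $Y_j$ with table $\psi_{1/4}(A^j_{2a_j}A^j_{2b_j}Y_j)$.

The model is positive and has in-degree 2. After the intervention, the pairs $(A^j_{2i},B^j_{2i})$ are independent, with laws
$$\frac{\psi_\rho(a)\,\psi_{\rho^{\ell_i}}(ab)\,\psi_\rho(b)}{\psi_{\rho^{\ell_i+2}}(1)},\qquad \ell_i=4(K-i)+1.$$
By (1), the outcomes $N=1$ turn the two unary factors into constants. Summing out the $B^j_{2i}$ then shows that the query is a known positive multiple of $\Phi(\rho)$, with $S_{i,j}=A^j_{2i}$ and $e_i=\ell_i+1$.

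To build the circuit, factor $p$ into chain transitions and sink tables. List the variables in stages $j=0,\dots,L$. In stage $j$, list $B^j_t,A^{j+1}_t$ for $t=1,\dots,2K$, omitting those that do not exist. List each sink as soon as its parents have appeared. At any time, at most five listed variables share a factor with an unlisted one: the latest $A$, the latest $B$, the variable $A^j_{2K}$, and the parents of $Y_{j+1}$. Remembering their values gives an ordered decision diagram of constant width.

**Dropping (c).** Take the wires with $e_i=1$ and an independent chain $T_0,\dots,T_L$. Here $T_0$ is uniform, and $T_j$ equals $1$ if $T_{j-1}=1$ and is uniform otherwise. The treatment $X_j$ is uniform if $(T_{j-1},T_j)=(-1,1)$ and equals $-1$ otherwise. The outcome $Y_j$ has table $\psi_{1/4}(S_{a_j,j}S_{b_j,j}Y_j)$ if $X_j=1$, and is uniform otherwise.

The in-degree is 3, and the query equals $\Phi(\rho)$. It is determined by $p$ and $G$ despite the zeros, because it uses only the tables of the wires and outcomes, all of whose parent configurations have positive probability.

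Observationally, $(\boldsymbol T,\boldsymbol X)$ has $O(L)$ possible values, each with at most one $X_j=1$. A polynomial-size decision diagram reads these variables first. It then reads the wires one at a time, remembering the last value and the parents of the active outcome, and finally reads the outcomes.

To check (b), start from the configuration in which $\boldsymbol T$ switches at $j$ and all treatments equal $-1$. If we free any two of $T_{j-1},T_j,X_j$, exactly three of their four values are possible, so they are dependent. If we instead free $X_j$ and all wires and outcomes, the conditional distribution is positive. Its logarithm contains the monomials $X_jY_jS_{a_j,j}S_{b_j,j}$ and $S_{i,t}S_{i,t+1}$. As $j$ varies, these cover the remaining edges.

**Dropping (d).** We adapt the construction in [17, Theorem 1]. Let $G$ be the complete DAG in the order $Z_1,\dots,Z_K,X,Y,\boldsymbol J$. The bits $\boldsymbol J$ encode an index in $\{1,\dots,M\}$, where $M$ is the least power of two with $M\ge\max(L,2)$.

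Fix an integer $t\ge1$. Give weight $1$ to assignments with $(X,Y)\ne(1,-1)$. Give the others weight $t+1$ if edge $\boldsymbol J$ exists and is cut by $\boldsymbol Z$, and weight $t$ otherwise. Finally, add $w=(t+1)^2$ to the weight of the all-$(-1)$ assignment.

Reading $\boldsymbol J$ first gives a polynomial-size decision diagram. All weights are positive. Every two-variable minor through the all-$(-1)$ assignment is at least $1+w-(t+1)^2>0$, so (b) holds. Let $W$ be the total weight, and let $n_k$ count the assignments $\boldsymbol z$ that cut $k$ edges. Backdoor adjustment gives
$$p_{X=1}(Y=1)=\frac MW\left(2^K+\frac{w}{M(t+1)}+2M\sum_{k=0}^L\frac{n_k}{M(t+1)+k}\right).$$
The circuit supplies $W$. The values $t=1,\dots,L+1$ give a nonsingular Cauchy system for the $n_k$, and these determine $I(F)$. $\square$

### A.2 Proof of Proposition 1

Fix a topological order $<$ of $G$. Let $H$ be the DAG in which the parents of $V\in D$ are the members of $D^+$ preceding $V$. By [14], the conditional distribution of $V$ given its predecessors depends only on these variables. Thus $p$ is a product of positive tables on $H$.

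The in-degree of $H$ is at most $d$, and the endpoints of every edge are dependent given the rest. Each $D^+$ is the family in $H$ of the last vertex of $D$.

Put $\boldsymbol B=\boldsymbol V\setminus\boldsymbol A$ and $k=\mathrm{mm}_H(\boldsymbol A)$.

**Lemma 1.** *$\log_2\mathrm{rank}_p(\boldsymbol A)\ge k/\big(2^d(2d+1)^2\big)$.*

*Proof.* Assume $k>0$. Among crossing matchings of size $k$, choose $\mathcal M$ to maximize the sum of the positions of its heads. It has the following exchange property:

> (∗) If $W$ is an endpoint of $e\in\mathcal M$, and $W\to Q$ is a crossing edge with $Q$ unmatched, then $Q$ precedes the head of $e$.

Otherwise, replacing $e$ by $W\to Q$ would increase the sum.

*Selecting edges.* By symmetry, assume that at least $k/2$ edges of $\mathcal M$ point from $\boldsymbol B$ to $\boldsymbol A$. Say that two of these *conflict* if the family of some matched vertex meets both. There are $2k$ matched vertices, and each causes at most $\binom{d+1}2$ conflicts. The conflict graph therefore has average degree at most $4d(d+1)$. Turán's theorem gives pairwise non-conflicting edges
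$$U_i\to V_i\quad(i=1,\dots,r),\qquad r\ge\frac{k}{2(2d+1)^2},$$
which we number so that $V_1<\dots<V_r$.

*Classifying tables.* Suppose the family of a vertex $Q$ contains some $V_i$ and some $U_j$.

If $Q$ is matched in $\mathcal M$, then $i=j$ and the family contains no other selected endpoint, since there are no conflicts.

If $Q$ is unmatched, then $V_i$ and $U_j$ are both parents of $Q$. As $V_i<Q$, property (∗) rules out $Q\in\boldsymbol B$. Hence $U_j\to Q$ crosses the cut, and (∗) gives $V_i<Q<V_j$. In particular, $i<j$.

*Choosing a context.* Let $\Lambda_i$ be the mixed difference of $\log p$ in $U_i,V_i$. Only tables of the first kind contribute to it. It is therefore a multilinear polynomial of degree at most $d-1$ in the variables that are not selected endpoints. By edge-faithfulness it is nonzero.

A nonzero multilinear polynomial of degree at most $d-1$ is nonzero on at least a $2^{-(d-1)}$ fraction of the cube. Indeed, a monomial of maximum degree survives every assignment to the variables outside it.

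By averaging, some assignment to the unselected variables makes $t\ge r/2^{d-1}$ of the $\Lambda_i$ nonzero. Fix this assignment, fix the endpoints of the other selected edges arbitrarily, and renumber the surviving edges in order. By the classification, the resulting $2^t\times2^t$ submatrix of $p$ has the form
$$P(\boldsymbol v,\boldsymbol u)=a(\boldsymbol v)\,b(\boldsymbol u)\prod_{i=1}^t g_i(v_i,u_i)\prod_{i=1}^{t-1}h_i(\boldsymbol v_{\le i},\boldsymbol u_{>i}).\tag{2}$$
All factors are positive. Each $2\times2$ matrix $g_i$ is nonsingular, because $\Lambda_i\ne0$.

*Nonsingularity.* We show by induction on $t$ that every matrix of the form (2) is nonsingular. The factors $a,b$ only rescale rows and columns, so we discard them; this settles $t=1$. For $t>1$, the variable $u_1$ now occurs only in $g_1$. Hence
$$P=\begin{pmatrix}P_{-1}&0\\0&P_{1}\end{pmatrix}(g_1\otimes I),$$
where $P_{v_1}$ is the product of the remaining factors. Each $P_{v_1}$ has the form (2) on $t-1$ pairs, with $h_1(v_1,\cdot)$ as its column scaling. Both matrices on the right are thus nonsingular, and $\mathrm{rank}_p(\boldsymbol A)\ge2^t$. $\square$

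*Proof (of Proposition).* Take $k$ vertices covering the crossing edges of $H$, and let $\boldsymbol S$ be the union of their families. Then $|\boldsymbol S|\le(d+1)k$.

Any crossing edge of $G^a$ lies in the family of some $Q$. One of its endpoints $W$ is on the opposite side from $Q$, so $W\to Q$ is a crossing edge of $H$. The cover contains $W$ or $Q$, and in either case $W\in\boldsymbol S$. Thus $\mathrm{mm}_{G^a}(\boldsymbol A)\le(d+1)k$, and Lemma 1 completes the proof. $\square$

### A.3 Proof of Proposition 2

The hypothesis bounds the maximum matching width of the vtree [16]. As in the algorithmic treatment of this parameter in [8], we need vertex covers that are consistent between neighbouring cuts.

Let $S(\boldsymbol A)$ be the set of vertices covered by *every* maximum matching across the cut at $\boldsymbol A$. By König's theorem, it contains every minimum vertex cover of the cut. It therefore covers the crossing edges, and its size is at most $2\,\mathrm{mm}_\Gamma(\boldsymbol A)$. Also $S(\boldsymbol A)=S(\boldsymbol V\setminus\boldsymbol A)$.

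**Lemma 2.** *If $\boldsymbol A'\subseteq\boldsymbol A$, then $S(\boldsymbol A)\cap\boldsymbol A'\subseteq S(\boldsymbol A')$.*

*Proof.* Replace the nonzero entries of the adjacency matrix by independent indeterminates. The matching number of a cut is the rank of the submatrix with rows $\boldsymbol A$ and columns $\boldsymbol V\setminus\boldsymbol A$. So a vertex of $\boldsymbol A$ lies in $S(\boldsymbol A)$ exactly when its row is outside the span of the other rows. This persists when other rows are deleted and columns are added. $\square$

*Proof (of Proposition).* Write $S_m=S(\phi(m))$. For each assignment $\sigma$ to $S_m$, define a function on $\phi(m)$ by
$$N_{m,\sigma}(\boldsymbol a)=\mathbb 1[\boldsymbol a\text{ agrees with }\sigma]\;f(\boldsymbol a,\boldsymbol o_\sigma).$$
Here $\boldsymbol o_\sigma$ sets each variable outside $\phi(m)$ according to $\sigma$ if it lies in $S_m$, and to $1$ otherwise. At a vtree leaf this function is univariate. At the root, $S_m$ is empty and the function is $f$.

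Let $m$ have children $l,r$, and put $T=S_m\cup S_l\cup S_r$. Applying Lemma 2 to $\phi(l)\subseteq\phi(m)$ and to $\phi(l)\subseteq\boldsymbol V\setminus\phi(r)$, and then symmetrically, gives
$$T\cap\phi(l)=S_l\cap\phi(l),\qquad T\cap\phi(r)=S_r\cap\phi(r).\tag{3}$$
Let $\tau$ range over the extensions of $\sigma$ to $T$ that agree with $\boldsymbol o_\sigma$, and let $\tau_l,\tau_r$ be its restrictions to $S_l,S_r$. By (3) and positivity, the support of $N_{l,\tau_l}N_{r,\tau_r}$ consists exactly of the assignments to $\phi(m)$ agreeing with $\tau$. These supports partition that of $N_{m,\sigma}$.

Once $S_l$ is fixed, no table has free variables on both sides of the cut at $\phi(l)$, so $f$ factorizes across that cut. On the support associated with $\tau$, the ratio $N_{m,\sigma}/(N_{l,\tau_l}N_{r,\tau_r})$ is therefore independent of the variables in $\phi(l)$. By symmetry it is also independent of those in $\phi(r)$. It is thus a positive constant $\theta_\tau$, and
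$$N_{m,\sigma}=\sum_\tau\theta_\tau\,N_{l,\tau_l}N_{r,\tau_r}.$$
This is a smooth, deterministic sum of products respecting the vtree.

Each $m$ has at most $2^{|T|}\le2^{6\kappa}$ pairs $(\sigma,\tau)$. Each weight is obtained from three evaluations of $f$, and the sets $S_m$ are found by bipartite matching. $\square$

### A.4 Proof of Theorem 2 and Corollary 1

We use a standard separator criterion [12], and include its proof to fix the constants.

**Lemma 3.** *Suppose that every vertex set $\boldsymbol W$ of a graph, with $|\boldsymbol W|\ge2$, admits a cut with at most $2|\boldsymbol W|/3$ of its members on each side, whose crossing edges are covered by at most $k$ vertices. Then the treewidth is at most $4k$.*

*Proof.* We may take $k$ to be an integer. If $k=0$, there are no edges. Otherwise, let $\boldsymbol U$ be a set whose outer neighbourhood $\partial\boldsymbol U$ has size at most $3k$. By induction on $|\boldsymbol U|$, we decompose $\boldsymbol U\cup\partial\boldsymbol U$ with width at most $4k$ and with $\partial\boldsymbol U$ inside one bag.

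If there are at most $4k+1$ vertices, use one bag. Otherwise, extend $\partial\boldsymbol U$ by vertices of $\boldsymbol U$ to a set $\boldsymbol W$ of size $3k+1$. Take its cut and cover $\boldsymbol S$, and create the bag $\boldsymbol W\cup(\boldsymbol S\cap\boldsymbol U)$. Each remaining component of $\boldsymbol U$ lies on one side of the cut. Its neighbours all lie in the bag: at most $k$ are in $\boldsymbol S$, and at most $2k$ others are in $\boldsymbol W$. Attach the inductive decompositions of these components to the bag. Taking $\boldsymbol U=\boldsymbol V$ proves the lemma. $\square$

*Proof (of Theorem).* Let $\boldsymbol A$ be the scope of a non-root vtree node. By induction from the leaves, every circuit node whose scope contains $\boldsymbol A$ has the form $\sum_N N\cdot h_N$. Here $N$ ranges over the nodes of scope $\boldsymbol A$, and $h_N$ does not depend on $\boldsymbol A$. Hence $\mathrm{rank}_p(\boldsymbol A)\le|C|$. By Proposition 1, every vtree cut has
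$$\mathrm{mm}_{G^a}(\boldsymbol A)\le\kappa:=c_d\log_2|C|.$$
For any $\boldsymbol W$, descend the vtree towards the child containing more of $\boldsymbol W$, until at most $2|\boldsymbol W|/3$ members remain. This gives a cut as in Lemma 3, so $\mathrm{tw}(G^a)\le4\kappa$.

For the algorithm, we use the complete identification theorem in the following form [7, 13–15]. Let $\boldsymbol R$ consist of $\boldsymbol Y$ and its ancestors after $\boldsymbol X$ is deleted from $G$. Let $R_1,R_2,\dots$ be the districts of $G[\boldsymbol R]$, and let $Q[R]$ denote the distribution of a set $R$ under intervention on all other variables. Then
$$p_{\boldsymbol X}(\boldsymbol Y)=\sum_{\boldsymbol R\setminus\boldsymbol Y}\prod_iQ[R_i].$$
For a district $D$ of $G$, we have $Q[D]=\prod_{V\in D}p(V\mid\text{predecessors})$. If the effect is identifiable, the identification algorithm obtains each $Q[R_i]$ from $Q[D]$, where $D\supseteq R_i$, by sums over variables of $D$, products and quotients.

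Each conditional involves only variables of $D^+$, so it is a ratio of marginals of $C$ on at most $d+1$ variables. Every $Q[R_i]$ is thus a positive table on a clique of $G^a$, computable in polynomial time. Proposition 2 compiles their product into a deterministic circuit of size $O(n|C|^{6c_d})$ on the given vtree.

Finally, sum out $\boldsymbol R\setminus\boldsymbol Y$ at the leaves. Keeping these as constant leaves preserves the vtree, as in [17, Proposition 2]. When $\boldsymbol Y=\boldsymbol V\setminus\boldsymbol X$, nothing is summed out and determinism is retained. $\square$

*Proof (of Corollary 1).* Compute the tables from $C$, and delete each edge $U\to V$ for which the table of $V$ does not depend on $U$. This changes no interventional distribution. The endpoints of a remaining edge have no common child, so the table of $V$ is the only one containing both. Its odds ratio in $U,V$ differs from $1$ in some context. Hence $p$ is edge-faithful to the reduced diagram, and Theorem 2 applies. $\square$

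### A.5 Proof of Theorem 3 and Corollary 2

Write $\mathrm{BC}(\mu,p)=\sum_{\boldsymbol v}\sqrt{\mu(\boldsymbol v)p(\boldsymbol v)}$ and $\gamma=\lambda^2\delta^{2\Delta}/\big(5(\Delta+1)^2\big)$.

**Lemma 4.** *Let $\mu$ be a distribution that is a product across a cut $(\boldsymbol A,\boldsymbol B)$. If $h$ vertices are heads of crossing edges of $G$, then $\mathrm{BC}(\mu,p)^2\le e^{-\gamma h}$.*

*Proof.* Put $\nu=\sqrt{\mu p}/\mathrm{BC}(\mu,p)$, so that
$$-2\ln\mathrm{BC}(\mu,p)=\mathrm{KL}(\nu\|p)+\mathrm{KL}(\nu\|\mu).$$
All expectations below are under $\nu$. Fix a topological order. Let $p_V,\mu_V,\nu_V$ be the probabilities of $V=1$ given its predecessors under $p,\mu,\nu$. Note that $\mu_V$ depends only on predecessors on the same side as $V$. Let $\nu'_V$ be the probability under $\nu$ given those same-side predecessors and the *entire* other side. Define
$$\alpha_V=\mathbb E|\nu_V-p_V|,\qquad\beta_V=\mathbb E|\nu'_V-\mu_V|,\qquad\eta_V=\alpha_V+2\beta_V.$$

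The chain rule, Pinsker's inequality and Jensen's inequality give $\mathrm{KL}(\nu\|p)\ge2\sum_V\alpha_V^2$. Revealing $\boldsymbol A$ first gives $\mathrm{KL}(\nu\|\mu)\ge2\sum_{V\in\boldsymbol B}\beta_V^2$, and the same holds with the sides exchanged. By Cauchy–Schwarz,
$$-2\ln\mathrm{BC}(\mu,p)\ge\sum_V(2\alpha_V^2+\beta_V^2)\ge\tfrac29\sum_V\eta_V^2.\tag{4}$$

Since $\nu_V$ is the conditional expectation of $\nu'_V$ given the predecessors of $V$, we have $\mathbb E|\nu_V-\mu_V|\le\beta_V$. Hence $\mathbb E|\mu_V-p_V|\le\alpha_V+\beta_V$. It follows that each of $\nu_V$ and $\nu'_V$ has expected distance at most $\eta_V$ from $p_V$, and so from the interval $[\delta,1-\delta]$.

We also need a simple observation. Suppose $k$ bits occur in a sequence of revealed variables, and the conditional probability of the $i$th has expected distance $\epsilon_i$ from $[\delta,1-\delta]$. Then every assignment to these bits has probability at least $\delta^k-\sum_i\epsilon_i$. Indeed, the probability $P_i$ that the first $i$ bits match satisfies $P_i\ge\delta P_{i-1}-\epsilon_i$.

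Now take a crossing edge $U\to V$, with $V\in\boldsymbol A$ by symmetry. Let $\pi,\pi'$ be parent assignments that differ only at $U$ and witness strength $\lambda$. Suppose $V$ has $k_A$ parents in $\boldsymbol A$ and $k_B$ in $\boldsymbol B$. The observation gives
$$\nu(\pi_{\boldsymbol A})\ge\delta^{k_A}-\sum_{W\in\mathrm{pa}(V)\cap\boldsymbol A}\eta_W.$$
Apply it again conditionally on $\boldsymbol A=\boldsymbol a$. Both $\pi_{\boldsymbol B}$ and $\pi'_{\boldsymbol B}$ have conditional probability at least $\delta^{k_B}-\epsilon(\boldsymbol a)$, where $\epsilon\ge0$ and $\mathbb E\epsilon\le\sum_{W\in\mathrm{pa}(V)\cap\boldsymbol B}\eta_W$.

Given an $\boldsymbol a$ agreeing with $\pi_{\boldsymbol A}$, the value $\mu_V$ is constant, whereas $p_V$ differs by at least $\lambda$ between these two events. Therefore
$$\eta_V\ge\mathbb E|\mu_V-p_V|\ge\lambda\big(\delta^{k_B}\nu(\pi_{\boldsymbol A})-\mathbb E\epsilon\big)\ge\lambda\Big(\delta^\Delta-\sum_{W\in\mathrm{pa}(V)}\eta_W\Big).$$
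As $\lambda\le1$, the values $\eta_W$ on the family of $V$ sum to at least $\lambda\delta^\Delta$. Their squares thus sum to at least $\lambda^2\delta^{2\Delta}/(\Delta+1)$. Every vertex lies in at most $\Delta+1$ families, so $\sum_V\eta_V^2\ge5\gamma h$. Substituting into (4) proves the lemma. $\square$

*Proof (of Theorem).* Fix $\boldsymbol W$ with $|\boldsymbol W|\ge2$. We use the usual decomposition of a circuit into balanced products [10], with balance measured on $\boldsymbol W$.

Call a node *heavy* if its scope contains more than $2|\boldsymbol W|/3$ members of $\boldsymbol W$. The root is heavy and no leaf is. Call a heavy product *terminal* if neither child is heavy. One child of a terminal product contains between a third and two thirds of $\boldsymbol W$.

Expand the root through its heavy nodes, and collect terms by terminal product $P$. This gives $C=\sum_P P\cdot h_P$, where $h_P\ge0$ does not depend on $\phi(P)$. The distribution $q$ represented by $C$ is therefore a mixture $\sum_tw_t\mu_t$ of at most $|C|$ distributions, each a product across a cut balanced on $\boldsymbol W$. Now
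$$\varepsilon\le\sum_{\boldsymbol v}\min(p,q)\le\mathrm{BC}(q,p)\le\sum_t\sqrt{w_t}\,\mathrm{BC}(\mu_t,p)\le\sqrt{|C|}\,\max_t\mathrm{BC}(\mu_t,p).$$
By Lemma 4, one of these cuts has at most $\gamma^{-1}\ln(|C|/\varepsilon^2)$ heads of crossing edges. These heads cover the crossing edges, so Lemma 3 gives the width bound.

For a graph of treewidth $k$, a tree decomposition of width at most $5k+4$ can be found in time $2^{O(k)}n$ [3]. Replacing each vertex in a bag by its family gives a decomposition of $G^a$ with bags at most $\Delta+1$ times larger. Variable elimination on the truncated factorization then computes any $p_{\boldsymbol x}(\boldsymbol y)$ within the stated time. $\square$

*Proof (of Corollary 2).* Use the first construction of Appendix A.1, with $\rho=1/2$ and $F$ the complete graph on $K$ vertices. Then $n=\Theta(K^3)$. After setting all treatments to $1$, the remaining network is $(3,1/4,1/2)$-regular. Contracting each wire leaves a subdivision of $F$, so its treewidth is at least $K-1$. Theorem 3 with $\varepsilon=1/2$ gives the size bound $2^{\Omega(K)}$. $\square$
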